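# On Convergence Rate of Block Coordinate Descent with Flat Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yen, Peng, Wang and Lin analyze the Concave-Convex Procedure (CCCP) as exact block coordinate descent on a nonconvex quadratic program. One of their blocks is *flat*, that is, convex but not strictly convex, and they replace its subproblem by a strictly convex one with the same solution. We ask for which sets of blocks such a replacement guarantees linear convergence. It does so if and only if the flat blocks are confined to two consecutive positions of the cycle. With three flat blocks, no rate survives. We construct one quadratic program, with a unique stationary point and global quadratic growth, on which the iterates can converge to the minimizer at any prescribed sublinear rate, although every subproblem along the way has a unique solution. On the same program, each computable rate fails on an open set of starting points, and convergence is undecidable.

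## 1 Introduction

Block coordinate descent is a standard method for quadratic programs of the form

$$\min_z\ F(z)=\tfrac12 z^TQz+c^Tz\qquad s.t.\quad z_i\in Z_i,\ \ i=1..K \tag{1}$$

where $K\ge2$, each $Z_i$ is a polyhedron, and $F$ is bounded below on the feasible set. The symmetric matrix $Q$ may be indefinite, but its diagonal blocks satisfy $Q_{ii}\succeq0$. Update $t$ changes only the block $i\equiv t \pmod K$:

$$z_i^{t}\in\underset{y\in Z_i}{\operatorname{argmin}}\ F(z_1^{t-1},..,z_{i-1}^{t-1},\,y,\,z_{i+1}^{t-1},..,z_K^{t-1}). \tag{2}$$

We call block $i$ *flat* if $Q_{ii}$ is singular. We call a run *regular* if each of its subproblems (2) has exactly one solution.

Flat blocks occur in the analysis of CCCP [2] by Yen et al. [1]. They write a piecewise-linear concave term as a minimum over a simplex, so one block solves a linear program. Adding a small quadratic term to that program preserves its solution, and they then invoke the linear rate of Tseng and Yun [3]. However, [3] assumes a uniform lower bound on curvature, while the term in [1] is chosen anew at each step. Moreover, the argument never uses the fact that there are only two blocks. Since a subproblem has a strictly convex equivalent exactly when its solution is unique, we are led to ask: *in which blocks can uniqueness replace curvature?*

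Earlier results do not settle this. Without flat blocks, linear convergence follows from error bounds [3], [4]. Grippo and Sciandrone [5] prove that limit points are stationary when the first $K-2$ blocks are strictly quasiconvex, but give neither convergence of the sequence nor a rate. Powell's three-block example [6] can be put in the form (1) and does not converge, but it approaches its limit cycle geometrically, so its values still converge linearly. The nonconvergent example of [7] and the computability obstruction of [8] use nonquadratic functions, and the arbitrarily slow alternating projections of [9] need infinite dimension. Gladin and Ibodova [10] obtain contraction factors tending to one along a family of convex quadratic programs, but each member converges linearly.

We show that a single instance of (1) with three blocks exhibits every sublinear rate (Theorem 3.4). We then determine all patterns of flat blocks that guarantee linear convergence (Theorem 3.6). The construction borrows Powell's idea that a geometrically vanishing force can drive steps of constant length. It also uses standard ways of encoding computation in piecewise-linear dynamics [11], [12]. The new ingredient is a mechanism that lets the computation decide when the iterate moves closer to the minimizer.

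## 2 Flowcharts as Block Coordinate Descent

In this section, we turn a flowchart into an instance of (1) with three blocks.

A *flowchart* is a finite directed multigraph acting on registers $\xi\in\mathbb R^m$. Each edge carries a rational matrix $A$, and traversing the edge replaces $\xi$ by $A\xi$. Some edges are *marked*. Each node has one or two outgoing edges. A node $v$ with two is a *test*: it has a rational linear form $\ell_v$ with $\|\ell_v\|\le1$, and takes its positive or negative edge according to the sign of $\ell_v(\xi)$. Execution begins with an unmarked *start edge* whose matrix is the identity.

Subdivide every edge into a directed path of nine edges. The original nodes have *position* 0 and the new vertices have positions $1..8$. From now on, $u\to v$ denotes an edge of the subdivided graph. Block $V_i$ consists of the vertices with position $\equiv i\pmod 3$, so every edge leads to the next block.

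Two vertices in different blocks are *near* if a directed path of length at most two joins them, and *far* otherwise. There is no undirected cycle shorter than nine, so such a path is unique. Furthermore,

$$\text{three pairwise near vertices form a directed path of length two.} \tag{3}$$

Indeed, the three connecting paths have at most six edges, so their union is a tree. A tree has a height function that increases by one along each edge. The three heights differ pairwise by one or two, so they are consecutive.

Each vertex $v$ receives three numbers:

| vertex | $\alpha_v$ | $\beta_v$ | $\sigma_v$ |
|---|---|---|---|
| position 3 of a marked edge | 0.5 | 0.5 | 1 |
| position 4 of a marked edge | 0.46 | 0.44 | 0.9 |
| position 5 of a marked edge | 0.4 | 0.54 | 1 |
| any other | 0.4 | 0.6 | 1 |

By inspection, every path $u\to v\to w$ satisfies

$$\alpha_w+\frac{\beta_w}{\sigma_v}=\sigma_w,\qquad \frac{\beta_w}{\sigma_v}\le0.6,\qquad \beta_v+\frac{\alpha_u}{\sigma_v}\le\sigma_w,\qquad 0\le\frac{\beta_w-\alpha_u}{\sigma_v}\le0.2, \tag{4}$$

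$$\alpha_v+\beta_w\le1,\qquad \alpha_w+\beta_w\le1,\qquad \alpha_v+\alpha_w<1. \tag{5}$$

The variables at $v$ are a mass $p_v\in\mathbb R$ and a vector $x_v=(r_v,\xi_v)\in\mathbb R\times\mathbb R^m$. Fix a rational simplex $S\subset\mathbb R^{m+1}$ containing the unit ball, and let $R=\max_{x\in S}\|x\|$. The constraints are

$$(p_v,x_v)\in C=\{(p,x):\ p\ge0,\ x\in pS\}.$$

The cone $C$ is simplicial. A rational change of variables at each vertex therefore turns the feasible set into a nonnegative orthant.

Let $A_v$ be the matrix of the flowchart edge containing $v$ if $v$ has position 2, and the identity otherwise. Put $W_v=\operatorname{diag}(0.8,\mu A_v)$, where $\mu>0$ is rational and $\mu\|A_v\|\le0.8$ for all $v$. For $u\to v$, define a linear form in $x=(r,\xi)$ by

$$k_{uv}^Tx=\begin{cases} r-\ell_u(\xi) & \text{if $u$ is a test and $v$ is its positive successor,}\\ r+\ell_u(\xi)&\text{if $u$ is a test and $v$ is its negative successor,}\\ r&\text{otherwise.}\end{cases}$$

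Write $P_i=\sum_{v\in V_i}p_v$ and $X_i=\sum_{v\in V_i}x_v$. The objective is the quadratic form

$$F=B+M\sum_{\{u,v\}\text{ far}}p_up_v+\gamma G+\gamma^2H, \tag{6}$$

where

$$\begin{aligned}
B&=\tfrac12\sum_iP_i^2-\sum_{u\to v}\alpha_vp_up_v-\sum_{u\to v\to w}\beta_wp_up_w,\\
G&=\sum_{u\to v}(k_{uv}^Tx_u)\Big(p_v-\sum_{w:\,v\to w}p_w/\sigma_w\Big),\\
H&=\tfrac12\sum_i\|X_i\|^2-\sum_{u\to v}x_v^TW_vx_u.
\end{aligned}$$

The only terms internal to block $i$ are $\frac12P_i^2+\frac{\gamma^2}2\|X_i\|^2$. Thus each block is convex and flat.

The intended behavior is as follows. The iterate occupies three consecutive vertices, and each update moves the rear mass to the front. Away from marks, $B$ is indifferent between moving and staying when the masses are equal. The term $G$ breaks this tie with a force proportional to $r$, which decays like $0.8^t$, and $H$ carries the registers along. The mass is nearly conserved, except that each mark multiplies it by $0.9$.

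## 3 Convergence Theorems

We write $a_t\asymp b_t$ if $a_t/b_t$ stays between two positive constants, which may depend on the run.

**Lemma 3.1.** *There is an integer $M\ge5$ such that, for all small $\gamma>0$, the form (6) is positive at every nonzero feasible point.*

*Proof.* Let $\Pi(p)$ be the sum over far pairs in (6). Suppose $p\ge0$, $p\ne0$ and $\Pi(p)=0$. In each block with $P_i>0$, independently pick a vertex $v$ with probability $p_v/P_i$ and move the whole mass $P_i$ to it. The expected value of $B$ after this move is $B(p)$.

The chosen vertices are pairwise near. If there are three, they form a path by (3), and by (5) the restriction of $B$ to them is irreducibly diagonally dominant, hence positive definite. If there are fewer, it is positive definite because all couplings are at most $0.6$. Thus $B(p)>0$.

The compact sets $\{p\ge0:\sum_v p_v=1,\ B+M\Pi\le0\}$ therefore decrease to the empty set as $M\to\infty$, so they are empty for large $M$. Fix such an $M$. Since $\|x_v\|\le Rp_v$, the terms $\gamma G+\gamma^2H$ are $O(\gamma\|p\|^2)$ and preserve positivity for small $\gamma$. □

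We say that a feasible point *sits on* $u\to v$ if the blocks containing $u$ and $v$ vanish outside these two vertices and, with $e=p_v-\sigma_vp_u$,

$$x_v=W_vx_u,\qquad 250\|\xi_u\|<r_u<p_u/2,\qquad -\gamma r_v/2<e<\gamma r_v. \tag{7}$$

For $\gamma\le0.1$, these conditions imply

$$r_v=0.8\,r_u,\qquad 250\|\xi_v\|<r_v<p_v/2,\qquad 0.8<p_v/p_u<1.1. \tag{8}$$

**Lemma 3.2.** *The following holds for all small $\gamma>0$. Let $z$ sit on $u\to v$, with $\ell_v(\xi_v)\neq0$ if $v$ is a test. Let $w$ be the successor of $v$ selected by the flowchart.*

*(a) The subproblem in the remaining block has a unique solution. It is supported on $w$, and the updated point sits on $v\to w$.*

*(b) At all points close to $z$, that subproblem still has a unique solution, which is supported on $w$ and depends continuously on the point.*

*Proof.* Let $y$ range over the remaining block. The subproblem minimizes

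$$\tfrac12P^2+\tfrac{\gamma^2}2\|X\|^2+\sum_y(c_yp_y+d_y^Tx_y),$$

where $c_y,d_y$ are linear in the other two blocks. Put $r=r_v$. For a successor $y$ of $v$,

$$c_y=-\alpha_yp_v-\beta_yp_u-\gamma h_y,\qquad d_y=-\gamma^2W_yx_v,\qquad h_y=\frac{k_{uv}^Tx_u}{\sigma_y}-k_{vy}^Tx_v.$$

By (7) and (8), $h_y$ differs from $(1.25/\sigma_y-1)r$ by less than $0.01r$. Hence $0.24r<h_y<0.4r$.

Our candidate solution vanishes outside $w$ and has

$$p_w=-c_w,\qquad x_w=-d_w/\gamma^2=W_wx_v.$$

Substituting $p_u=(p_v-e)/\sigma_v$ and using (4), we get

$$e':=p_w-\sigma_wp_v=\gamma h_w-\frac{\beta_w}{\sigma_v}e\ \in\ (-0.36\gamma r,\ 0.7\gamma r). \tag{9}$$

Since $r_w=0.8r$, conditions (7) hold for $v\to w$. By (8) we then have $\|x_w\|<p_w$, so $(p_w,x_w)$ is interior to $C$.

At the candidate, the gradient with respect to $(p_y,x_y)$ is $(\pi_y,\chi_y)=(p_w+c_y,\ \gamma^2x_w+d_y)$. It vanishes for $y=w$. We claim that

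$$\pi_y>R\|\chi_y\|\qquad\text{for all }y\ne w. \tag{10}$$

By (3), there are three cases.

*Case 1: $y$ is the other successor of a test $v$.* Both $y$ and $w$ have position 1, so they have the same $\alpha,\beta,\sigma,W$. Thus $\chi_y=0$ and $\pi_y=\gamma(h_w-h_y)=2\gamma|\ell_v(\xi_v)|>0$.

*Case 2: $y\to u$.* Here

$$c_y=-\alpha_up_u-\beta_vp_v,\qquad d_y=-\frac{\gamma e}{\sigma_v}k_{yu}-\gamma^2W_u^Tx_u.$$

By (9) and (4),

$$\pi_y=\Big(\sigma_w-\beta_v-\frac{\alpha_u}{\sigma_v}\Big)p_v+\gamma h_w-\frac{\beta_w-\alpha_u}{\sigma_v}\,e\ >\ 0.04\gamma r.$$

Also $\|k_{yu}\|\le\sqrt2$, $\|x_u\|\le1.3r$ and $\|x_w\|\le0.9r$, which give $\|\chi_y\|\le4\gamma^2r$. So (10) holds when $\gamma R\le0.01$.

*Case 3: $y$ is far from $u$ or from $v$.* By (8),

$$\pi_y\ge(0.8M-0.66)p_u-O(\gamma p_u),\qquad \|\chi_y\|=O(\gamma p_u),$$

with constants depending only on the flowchart. So (10) holds for small $\gamma$.

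At any feasible $(\tilde p,\tilde x)$, the objective exceeds its value at the candidate by

$$\sum_{y\ne w}(\pi_y\tilde p_y+\chi_y^T\tilde x_y)+\tfrac12(\tilde P-p_w)^2+\tfrac{\gamma^2}2\|\tilde X-x_w\|^2.$$

By (10) and $\|\tilde x_y\|\le R\tilde p_y$, this is positive except at the candidate. This proves (a).

For (b), note that the candidate $(-c_w,-d_w/\gamma^2)$ is continuous in $(c,d)$, and that interiority and (10) are open conditions. □

These subproblems admit the same kind of regularization as in [1]. Adding

$$\tfrac\epsilon2\Big[\sum_y\big(p_y^2+\gamma^2\|x_y\|^2\big)-P^2-\gamma^2\|X\|^2\Big]$$

makes a subproblem strictly convex, and by (10) it keeps the solution when $\epsilon>0$ is small enough.

Now fix $M$ and a rational $\gamma\le0.1$ for which both lemmas hold. Consider an execution of the flowchart in which no test meets zero. Let $v_{-1},v_0$ be positions 2 and 3 of the start edge, and let $v_1,v_2,\ldots$ be the vertices visited afterwards. Let $N(t)$ count the indices $1\le s\le t$ with $\sigma_{v_s}=0.9$, that is, the marks passed by time $t$.

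**Lemma 3.3.** *Suppose the execution from registers $\xi$ never tests zero. Then some regular run on (6) satisfies*

$$\|z^t\|\asymp0.9^{N(t)}. \tag{11}$$

*If $\xi$ is rational, then $z^0$ is rational and computable from $\xi$. If all register vectors close to $\xi$ follow the same path, then all feasible starting points close to $z^0$ give regular runs satisfying (11).*

*Proof.* Put mass 1 on $v_{-1}$ and on $v_0$. Set $x_{v_{-1}}=(1/4,\tau\xi)$, where $\tau>0$ is rational and $\tau\|\xi\|<10^{-3}$. Set $x_{v_0}=W_{v_0}x_{v_{-1}}$, and all other variables to zero. This point sits on $v_{-1}\to v_0$.

By Lemma 3.2(a) and induction, the run is regular and $z^t$ sits on $v_{t-1}\to v_t$. Its registers are positive multiples of those of the flowchart, so all tests agree.

Let $p_t,r_t$ be the values written by update $t$. For $t\ge4$ we have $N(t)\le t-3$, and (7) gives

$$\left|\frac{p_t}{0.9^{N(t)}}-\frac{p_{t-1}}{0.9^{N(t-1)}}\right|\le\frac{\gamma r_t}{0.9^{N(t)}}\le\gamma r_3\,(8/9)^{t-3}.$$

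These differences sum to at most $8\gamma r_3<0.4p_3$, so $p_t\asymp0.9^{N(t)}$. The three occupied vertices have comparable masses by (8), which proves (11).

For a nearby starting point, apply Lemma 3.2(b) to the first three updates. After two updates, blocks 1 and 2 are supported on $v_1$ and $v_2$. The third update therefore gives $x_{v_3}=W_{v_3}x_{v_2}$ exactly. The inequalities in (7) hold by continuity. So $z^3$ sits on $v_2\to v_3$, with registers close to a positive multiple of $\xi$, and the preceding argument applies from time 3. □

We can now prove the main theorem.

**Theorem 3.4.** *There is a rational symmetric matrix $Q$, with three positive semidefinite diagonal blocks, such that the problem*

$$\min\ \tfrac12z^TQz\qquad s.t.\quad z\ge0$$

*has the origin as its only stationary point, satisfies $z^TQz\ge\nu\|z\|^2$ on the orthant for some $\nu>0$, and has the following properties.*

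*(a) For every nonincreasing positive sequence with $\epsilon_{t+1}/\epsilon_t\to1$, some regular run has $\|z^t\|\asymp\epsilon_t$, and hence $F(z^t)\asymp\epsilon_t^2$.*

*(b) For every computable nonincreasing sequence of positive rationals $\epsilon_t\to0$, there is a nonempty open set of starting points whose runs are regular, converge to $0$, and satisfy $\|z^t\|/\epsilon_t\to\infty$.*

*(c) Given a rational starting point with a regular run, it is undecidable whether the run converges to $0$. Given also that it does, it is undecidable whether the rate is linear.*

*Proof.* We use a flowchart whose first test, on a register reserved for this purpose, selects one of two parts. Both parts use a constant register $\xi_0=1$. Quadratic growth follows from Lemma 3.1 and homogeneity. A stationary point on a cone satisfies $2F(z)=z^T\nabla F(z)=0$, so it is the origin.

(a) The first part is one test of a register $\xi_1$, with two loops. The positive loop is marked and sets $\xi_1\leftarrow3\xi_1-\xi_0$. The negative loop is unmarked and sets $\xi_1\leftarrow3\xi_1+\xi_0$.

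Start from $\xi_1=\sum_{j\ge1}s_j3^{-j}$ with $s_j=\pm1$. This number is nonzero with sign $s_1$, and the selected loop shifts its digits. Thus pass $j$, which takes nine updates, is marked exactly when $s_j=1$.

Let $f_j=\lfloor\log\epsilon_{9j}/\log0.9\rfloor$. For large $j$ we have $f_j-f_{j-1}\in\{0,1\}$. Choose $s_j=1$ exactly when $f_j>f_{j-1}$. Then $N(t)=f_{\lfloor t/9\rfloor}+O(1)$, and (11) gives $\|z^t\|\asymp\epsilon_t$.

(b) Counter machines can simulate Turing machines [13]. The second part is a universal counter machine that simulates the Turing machine coded by its input. It traverses a marked edge whenever that machine prints, and enters a marked loop if that machine halts. No other edge of this part is marked.

A counter $\xi_i$ is updated by $\xi_i\leftarrow\xi_i\pm\xi_0$ and is tested by the sign of $(2\xi_i-\xi_0)/3$. An initial error in $\xi_i/\xi_0$ stays constant forever. So nearby register vectors follow the same path, and the last assertion of Lemma 3.3 applies.

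Take a machine that, for $j=1,2,\ldots$, finds $T_j$ with $\epsilon_{T_j}\le0.81^j$, waits $T_j$ steps, and prints. Then $N(t)\to\infty$, so $z^t\to0$. If $N(t)=j\ge1$, then $t\ge T_j$, so $0.9^{N(t)}\ge\sqrt{\epsilon_t}$. Now (11) proves the claim.

(c) For a machine that never prints, (11) shows that $z^t\to0$ exactly when the machine halts. Next, take a machine that prints just after its steps $1,2,4,8,\ldots$. If it halts, the run converges linearly. Otherwise $N(t)\to\infty$ and $N(t)=O(\log t)$, so the run converges, but not linearly. The halting problem therefore reduces to both questions. □

We turn to the positive direction. As in [4], the tool is Hoffman's bound [14]: for each matrix $A$ there is a constant $L$ such that

$$\operatorname{dist}\big(y,\{y':Ay'\le b\}\big)\le L\|(Ay-b)_+\|$$

for all $y$ and all $b$ for which this set is nonempty.

Suppose an update (2) moves block $i$ from $a$ to $b$, and let $g$ be the gradient in that block after the update. The decrease of $F$ is

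$$g^T(a-b)+\tfrac12(a-b)^TQ_{ii}(a-b), \tag{12}$$

and both terms are nonnegative. Let $\Phi$ be the face of $Z_i$ on which $y\mapsto g^Ty$ is minimal, so $b\in\Phi$. For any nonempty face $\Psi$, let $\mathcal N_\Psi$ be the polyhedral cone of linear forms that are minimized over $Z_i$ at every point of $\Psi$.

A *window* is the list of iterates in three consecutive sweeps through blocks $1..K$. Below, implied constants depend only on problem (1).

**Lemma 3.5.** *If the total decrease $D$ in a window $\omega$ is small enough, there is a window $\bar\omega$, not necessarily regular, with $\|\omega-\bar\omega\|=O(\sqrt D)$, such that for each pair of corresponding updates*

$$\bar b\in\Phi,\qquad \bar g\in\mathcal N_\Phi,\qquad \bar g^T(\bar a-\bar b)=0,\qquad Q_{ii}(\bar a-\bar b)=0. \tag{13}$$

*Proof.* For an update of $\omega$, let $a'$ be the projection of $a-g$ onto $Z_i$, and put $g'=g+a'-a$. The projection inequality shows that $(a',g')\in\Psi\times\mathcal N_\Psi$ for some face $\Psi$. It also gives

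$$\|a-a'\|^2\le g^T(a-a')\le g^T(a-b)\le D.$$

By (12), we have $\|Q_{ii}(a-b)\|=O(\sqrt D)$ as well.

On an unknown list $\bar\omega$, require for each update that only the appropriate block changes and that

$$(\bar b,\bar g)\in\Phi\times\mathcal N_\Phi,\qquad(\bar a,\bar g)\in\Psi\times\mathcal N_\Psi,\qquad Q_{ii}(\bar a-\bar b)=0.$$

This is one of finitely many systems of linear inequalities, and $\omega$ violates it by $O(\sqrt D)$. An infeasible linear system has a positive minimal violation, so ours is feasible when $D$ is small. Hoffman's bound gives a solution within $O(\sqrt D)$ of $\omega$. Any solution is a window satisfying (13). □

**Theorem 3.6.** *Fix $J\subset\{1..K\}$, and consider the problems (1) whose flat blocks all lie in $J$.*

*(a) If $J\subset\{i,i+1\}$ modulo $K$ for some $i$, then every regular run converges R-linearly to a stationary point.*

*(b) Otherwise, some such problem has a bounded regular run with no stationary limit point. If $|J|\ge3$, some such problem also has all the properties (a)–(c) of Theorem 3.4.*

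*Proof.* (a) After discarding a few updates and relabeling, we may assume $J\subset\{1,2\}$. Since $F$ is bounded below, the decrease $D$ in late windows tends to zero. Take a late window $\omega$ and the window $\bar\omega$ from Lemma 3.5. Let $z,z'$ be the iterates ending the first and second sweeps. Let $a_i,b_i,g_i,\Phi_i$ refer to the updates of the second sweep.

In $\bar\omega$, blocks $3..K$ never move, by (13). Hence for $i\ge2$, the gradient $\nabla_iF(\bar z)$ is the vector $\bar g$ of the first sweep's update of block $i$. Also $\nabla_1F(\bar z)=\bar g_1$, because $Q_{11}(\bar a_1-\bar b_1)=0$. By (13), $\bar z$ is stationary and

$$\nabla F(\bar z)^T(z-\bar z)=\bar g_1^T(a_1-\bar a_1). \tag{14}$$

The same reasoning, one sweep later, shows that $\bar z'$ is stationary.

The sum of (12) over the second sweep equals $F(z)-F(z')$, as a polynomial identity in $(z,z')$. Differentiate it at $(\bar z,\bar z')$ in the direction $(z-\bar z,z'-\bar z')$. Using (13), we obtain

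$$\nabla F(\bar z)^T(z-\bar z)-\nabla F(\bar z')^T(z'-\bar z')=\sum_i\big[g_i^T(\bar a_i-\bar b_i)+\bar g_i^T(a_i-\bar a_i)\big].$$

Every term on the right is nonnegative, since $\bar b_i$ minimizes $g_i$ and $\bar a_i$ minimizes $\bar g_i$. By (14) and stationarity of $\bar z'$, the left side is at most the single term $\bar g_1^T(a_1-\bar a_1)$. All other terms therefore vanish. In particular,

$$\bar a_i\in\Phi_i,\qquad i=1..K. \tag{15}$$

By (12), the solution set of subproblem $i$ is $\{y\in\Phi_i:Q_{ii}y=Q_{ii}b_i\}$. By regularity, this set is $\{b_i\}$. By (12) and (15), $a_i$ violates its defining constraints by $O(\sqrt D)$. Hoffman's bound, applied to the finitely many faces, gives

$$\|z-z'\|=O(\sqrt D). \tag{16}$$

Moreover, (14), (15) and (12) give

$$F(z)-F(\bar z)=\bar g_1^T(a_1-\bar a_1)+O(D)=g_1^T(a_1-b_1)+O(D)=O(D). \tag{17}$$

There are only finitely many stationary values. Indeed, two stationary points $y,y'$ in the relative interior of one face satisfy

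$$F(y)-F(y')=\tfrac12(\nabla F(y)+\nabla F(y'))^T(y-y')=0.$$

So (17) implies that $F(\bar z)=F_\infty:=\lim_tF(z^t)$ in all late windows.

With $\Delta_n=F(z^{nK})-F_\infty$, we conclude that

$$\Delta_{n+3}\le\Delta_{n+1}\le L(\Delta_n-\Delta_{n+3})$$

for some $L$ and all large $n$. Hence $\Delta_n$ decays geometrically, and by (16) so do the step lengths. The limit of the run is also a limit of the stationary points $\bar z$, so it is stationary.

(b) Any example can be padded with decoupled scalar blocks having objective $s^2/2$. For $|J|\ge3$, use Theorem 3.4. A machine that neither prints nor halts gives $\|z^t\|\asymp1$, so no limit point is stationary.

It remains to treat two flat blocks that are not consecutive. Consider

$$F=\tfrac12\|q\|^2-\tfrac16(q_1q_2+q_2q_3+q_3q_1)+q_2(x+y)+q_3(x-y)$$

over $q\in\mathbb R^3$ and $|x|,|y|\le1$, with blocks $(x,q_1),\ q_2,\ y,\ q_3$ in this order. It is bounded below, and only the first and third blocks are flat.

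Start from $x=y=-1$ and $q=\lambda(1,-\frac13,\frac19)$ with $\lambda>0$. The four unique minimizers are

$$(x,q_1)=(1,-\lambda/27),\qquad q_2=\lambda/81,\qquad y=1,\qquad q_3=-\lambda/243.$$

Since $F$ is even, every sweep negates $(x,y)$ and multiplies $q$ by $-1/27$. At a limit point, $q=0$ and $|x|=|y|=1$. The derivatives $\partial F/\partial q_2=x+y$ and $\partial F/\partial q_3=x-y$ cannot both vanish there. □

Polyhedral terms can be moved into the constraints by epigraph variables. The case $K=2$ of Theorem 3.6(a) therefore proves Lemma 3.1(b) of [1] for convex blocks, with no uniform bound on the regularization. That lemma holds because its two blocks are consecutive, and the existence of equivalent strictly convex subproblems is not sufficient by itself.

Theorem 3.4 appears to be the first example of sublinear convergence of exact block descent, with unique subproblem solutions, on a fixed quadratic program. Its slow runs in part (b) persist under perturbation of the starting point, but not under arbitrary perturbation of $Q$. By Theorem 3.6(a), adding any positive multiple of the identity to just one of the three diagonal blocks restores linear convergence of every regular run.
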